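# Wiener system pole estimation with phase-corrected multisines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basis functions of a Wiener-Schetzen model can be built from the poles of the best linear approximation (BLA). With $K$ random-phase frequency lines, the known bound on the pole error is $O_p(K^{-1/2})$, even without noise. This paper asks how much can be gained by changing only the phases, without knowing the system. We consider noise-free Wiener systems with a polynomial nonlinearity of degree at most $Q$, and low-pass multisines with comparable amplitudes. On a nonresonant frequency grid, a correction of Euclidean length $R$ to typical random phases reduces the pole error to $\exp(-cR^{2/Q})$, uniformly over a compact class of systems. This holds for $R$ between $(\log K)^{Q/2}$ and a small power of $K$. Three lower bounds are proved when the system order exceeds $Q$ and the class contains a neighborhood of a system with real poles. The exponent $2/Q$ is sharp. For $Q\ge3$, no phases give exponential convergence in $K$. Finally, if one of the harmonics $3,\dots,Q+1$ of the highest line aliases to zero frequency (resonance), no phases beat a polynomial rate.

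## 1 Introduction

A Wiener system is a linear filter followed by a static nonlinearity. For Gaussian inputs, its BLA is proportional to the filter (Bussgang, 1952). For random-phase multisines, this holds asymptotically (Schoukens et al., 1998). Tiels and Schoukens (2016) use this property to place the poles of generalized orthonormal basis functions (GOBFs) in a Wiener-Schetzen model. They obtain a pole error $O_p(K^{-1/2})$ and, with $n_{rep}$ repetitions of the poles, an output error $O_p(K^{-n_{rep}/2})$.

The only randomness in these noise-free bounds is in the phases, which the user chooses. One may therefore ask what the best phases achieve, and how far they are from random ones.

Signals have been designed against nonlinear distortions before. Wong et al. (2013) tune multilevel signals to bring the BLA closer to the Gaussian one; see also De Angelis et al. (2017). The closest idea is that of perfect periodic sequences (Carini et al., 2019), which are obtained by numerically solving equations that impose Gaussian moments over a finite memory. Phases are also optimized numerically to shape higher moments under a prescribed spectrum (Holtkamp, preprint). Moment matching is thus an existing idea. To our knowledge, it has not been shown that these equations can be solved in the phases alone over a growing memory, or what accuracy can and cannot be reached in this way.

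Under the assumptions in Section 2, this paper provides:

- one phase design that gives stretched-exponential pole and output errors for a whole class of systems (Theorem 1);
- the sharp trade-off between the size of the phase correction and the pole error (Theorem 2);
- lower bounds for all phases, including an obstruction caused by a single frequency line (Theorems 3 and 4).

Section 3 constructs the phases and Section 4 proves the lower bounds. Sections 5 and 6 treat output noise and two examples. Two technical proofs are in the appendices.

## 2 Setup

### 2.1 Notation

The mean of a signal $w$ over one period $N$ is $\overline w$. The Euclidean norm is $|\cdot|$, and $|T|_1$ is the sum of the absolute coefficients of a polynomial $T$. Positive constants $c,C,\theta$ may change from line to line. They depend only on the fixed data below. All statements are for sufficiently large $N$.

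We write $X\prec Y$ if $\|X\|_{L^q}\le C_{q,\varepsilon}K^\varepsilon Y$ for all finite $q$ and all $\varepsilon>0$. This relation is preserved by products and by maxima of polynomially many variables.

Random phases are independent and uniform. A trigonometric polynomial $X(\phi)$ of bounded total degree satisfies $\operatorname{Var}X\le E|\nabla X|^2$ by Parseval's identity. It also satisfies $\|X\|_{L^q}\le C_q\|X\|_{L^2}$, independently of the number of phases, by hypercontractivity (Weissler, 1980). Hence, for deterministic $Y$,
$$|\nabla X|\prec Y\quad\Longrightarrow\quad X-EX\prec Y.\tag{1}$$

### 2.2 Multisine excitation

Fix $0<\beta<1/2$ and $0<a_-\le a_+$, and let $\beta N-1\le K\le\beta N$. The input is
$$u(t)=\sum_{0<|k|\le K}U_ke^{2\pi ikt/N},\qquad U_k=U_{-k}^*=\frac{a_k}{\sqrt K}e^{i\phi_k}\quad(k>0),$$
with arbitrary prescribed amplitudes $a_k\in[a_-,a_+]$. Put $M(\phi)=1+\max_t|u(t)|\le C\sqrt K$.

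For real filters, the inner product $\langle G,H\rangle=\overline{(Gu)(Hu)}$ does not depend on the phases. Its norm is $\|\cdot\|$.

Fix $0<\rho<1$. Let $H=B/A$ be proper, with $A$ monic, of bounded degree, and with its roots in $|z|\le\rho$. Then the coefficients of $B$ and the impulse response $h$ satisfy
$$\|H\|\asymp|B|_1,\qquad |h(\tau)|\le C\|H\|e^{-c\tau}.\tag{2}$$
Indeed, $|A|\asymp1$ on the unit circle, so $\|H\|^2$ is comparable to a Riemann sum of $|B|^2$ over a fixed arc. The second bound is Cauchy's estimate.

### 2.3 The Wiener system

The steady-state output is $y=f(x)$, with $x=Gu$ and $G=B/A$. All coefficients are real, $A$ is monic of degree $n$, $\deg B\le n$, and $\deg f\le Q$, where $Q\ge2$. The Bussgang gain is $\kappa=Ef'(\|G\|Z)$, with $Z$ standard normal.

**Assumption 1.** The coefficients of $(A,B,f)$ range over a fixed compact set $\mathcal C$. On this set, $A$ and $B$ are coprime, $A$ has simple roots $s_1,\dots,s_n$ in $|z|<\rho$, and $|\kappa|\ge c$.

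This assumption holds throughout. The next one is used only for the lower bounds.

**Assumption 2.** We have $n>Q$, and the interior of $\mathcal C$ contains a system whose poles are all real.

**Definition 1.** The grid is *resonant* if $N$ divides $pK$ for some $3\le p\le Q+1$.

### 2.4 The best linear approximation

The estimate $\hat G=\hat B/\hat A$ minimizes $\overline{(y-\hat Gu)^2}$ over real polynomials with $\deg\hat B\le n$ and $\hat A$ monic of degree $n$, with roots $\hat s_j$ in $|z|\le\rho$. This is the estimator of Tiels and Schoukens (2016) with weights $a_k^2$ and a stability margin. The *pole error* is
$$\Delta(\phi)=\sup\ \max_j|\hat s_j-s_j|.$$
Here the poles are matched optimally, and the supremum is over $\mathcal C$ and all minimizing pairs $(\hat A,\hat B)$.

For $\tau\in\mathbb Z^p$, write $u_i(t)=u(t-\tau_i)$. The Gaussian value $W_\tau$ of the moment $\overline{u_1\cdots u_p}$ is the sum, over all complete pairings, of the products of the covariances $\overline{u_iu_j}$. It is zero for odd $p$.

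The Wick (multivariate Hermite) product ${:}u_1\cdots u_p{:}$ is the sum over all partial pairings, with each pair replaced by $-\overline{u_iu_j}$. Define
$$D_\tau(\phi)=\sqrt K\ \overline{{:}u_1\cdots u_p{:}}\ .$$
This function is invariant under permutations and common shifts of the lags. It vanishes identically for $p=1,2$.

## 3 Phase design (no output noise)

The design has three steps:

1. Form the equations $D_\tau=0$ for $\tau\in\{0,\dots,L\}^p$ and $3\le p\le Q+1$.
2. Orthonormalize them and draw random phases.
3. Correct the phases by Newton steps with a frozen Jacobian.

None of these steps uses the system.

### 3.1 Form the moment equations

Let $\mathcal V_L$ be the real span of the functions $D_\tau$ in step 1.

**Lemma 1.** *If all functions in $\mathcal V_L$ vanish at $\phi$, then $\|\hat G-\kappa G\|$, $|\hat A-A|_1$ and $\Delta(\phi)$ are at most $C\eta$, where $\eta=M^{Q+1}e^{-cL}$.*

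**Proof.** Let $1\le p\le Q+1$ and let the filters $H_i$ satisfy (2). Expand them in delays. Only terms with a lag above $L$ contribute to the mean Wick product, so
$$\big|\overline{{:}(H_1u)\cdots(H_pu){:}}\big|\le C\eta\prod_i\|H_i\|.$$
Write $f(x)=\sum_qf_q\,{:}x^q{:}$. The $f_q$ are bounded and $f_1=\kappa$. The identity
$${:}x^q{:}\,Hu={:}x^q(Hu){:}+q\langle G,H\rangle\,{:}x^{q-1}{:}$$
then gives
$$\big|\overline{(y-\kappa x)Hu}\big|\le C\eta\|H\|.\tag{3}$$
Take $H=\hat G-\kappa G$. Comparing the costs of $\hat G$ and $\kappa G$ gives $\|H\|^2\le2\overline{(y-\kappa x)Hu}$, so $\|H\|\le C\eta$.

By (2), the numerator $A(\hat B-\kappa B)-\kappa B(\hat A-A)$ of $H$ has coefficients $O(\|H\|)$. This expression is injective in $(\hat B-\kappa B,\hat A-A)$, since $A$ and $\kappa B$ are coprime and $\deg(\hat A-A)<n$. Compactness gives $|\hat A-A|_1\le C\|H\|$. The roots of $A$ are uniformly separated, so the pole errors obey the same bound. ∎

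### 3.2 Orthonormalize and draw random phases

Equip $\mathcal V_L$ with the quadratic form $\mathcal E(F)=E|\nabla F|^2$.

**Lemma 2.** *Let the grid be nonresonant and $1\le L\le K^{1/(7Q)}$. Up to shifts and permutations, the functions $D_\tau$ in step 1 are linearly independent, so $\dim\mathcal V_L\asymp L^Q$. The form $\mathcal E$ is positive definite. Every $F\in\mathcal V_L$ with $\mathcal E(F)=1$ has two real representations $F=\sum b_\tau D_\tau$ with orders $3\le p\le Q+1$:*

*(a) one with unrestricted lags and $\sum|b_\tau|\le CL^{2Q}$;*

*(b) one with lags in $\{0,\dots,L\}$ and $\sum|b_\tau|\le e^{CL}$.*

*Moreover, $|EF|\le C\lambda$, where $\lambda=L^{2Q}K^{-1/2}$.*

The proof is in Appendix A. It is the only place where the construction needs nonresonance.

**Lemma 3.** *In the setting of Lemma 2, let $F=(F_1,\dots,F_m)$ be $\mathcal E$-orthonormal in $\mathcal V_L$, with $m\to\infty$. Let $J$ be its Jacobian and fix $\varepsilon>0$. With probability tending to one, random phases $\phi$ satisfy:*

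*(a) $M\le K^\varepsilon$, $\|JJ^T-I\|\le1/4$, and $|\nabla u(t)\cdot\nabla F_j|\le K^\varepsilon\lambda$ for all $t,j$;*

*(b) $c\sqrt m\le|F|\le2\sqrt m$, with $c$ depending only on $Q$;*

*(c) if $M_*\ge K^\varepsilon$ bounds $M$ on the segment $[\phi,\phi+v]$, then for every unit vector $b$,*
$$\|\nabla^2(b\cdot F)(\phi+v)\|\le C\lambda M_*^{Q-1}(1+|v|).$$

**Proof.** For all phases, $|\nabla u(t)|\le C$, the matrix $\nabla^2u(t)$ is diagonal with entries $O(K^{-1/2})$, and
$$\overline{(v\cdot\nabla u)^2}\le C|v|^2/K.\tag{4}$$
By (1), $M\prec1$.

Let $w$ be a Wick product of at most $Q$ delayed inputs. Put $\hat w(k)=\overline{w(t)e^{-2\pi ikt/N}}$, and let $S(\phi)$ be the largest $|\hat w(k)|$ over all such $w$ and $1\le k\le K$. The covariances are constant in $\phi$, so Wick products obey the product rule. By (4),
$$|\nabla\hat w(k)|\le CK^{-1/2}M^{Q-1}.\tag{5}$$
A time shift preserves the law of $\phi$ and multiplies $\hat w(k)$ by $e^{2\pi ik/N}\ne1$. Thus $E\hat w(k)=0$, and (1) gives $S\prec K^{-1/2}$.

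Differentiate $D_\tau$ twice in a unit direction. Terms in which two different factors are differentiated are $O(K^{-1/2}M^{Q-1})$ by (4). The other terms are $O(S)$, since $\partial_k^2u$ is a sinusoid of amplitude $O(K^{-1/2})$. Lemma 2(a) therefore gives, for all phases,
$$\|\nabla^2(b\cdot F)\|\le CL^{2Q}\big(K^{-1/2}M^{Q-1}+S\big).\tag{6}$$
Integrating (5) along the segment proves (c).

We have $|\nabla F_j|\prec1$ by hypercontractivity, and $\|\nabla^2F_j\|\prec\lambda$ by (6). As in second-order Poincaré inequalities (Chatterjee, 2009), we now apply (1) to products of gradients:
$$\nabla F_i\cdot\nabla F_j-\delta_{ij}\prec\lambda,\qquad\nabla u(t)\cdot\nabla F_j\prec\lambda.$$
The second product has mean zero, because its mean does not depend on $t$ and $\sum_t\nabla u(t)=0$. Since $m\lambda\le CK^{-1/14}$, (a) follows.

Each $F_j$ has degree at most $Q+1$, so $(Q+1)^{-2}\le\operatorname{Var}F_j\le1$. Hence $(Q+1)^{-2}m\le E|F|^2\le2m$. Also,
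$$\operatorname{Var}|F|^2\le4E\big(\|JJ^T\|\,|F|^2\big)\le Cm$$
by Cauchy–Schwarz and hypercontractivity. Chebyshev's inequality gives (b). ∎

### 3.3 Correct the phases

The Wiener-Schetzen output $\hat y$ is the least-squares fit of $y$ by a polynomial of degree at most $Q$ in the GOBF outputs. Together with the constant filter, the GOBFs span the proper transfer functions with denominator $\hat A^{n_{rep}}$.

**Theorem 1.** *Let the grid be nonresonant and $(\log K)^{Q/2}\le R\le K^{1/14}$. With probability tending to one, random phases $\phi$ admit a correction $\phi'$ with*
$$|\phi'-\phi|\le R,\qquad\Delta(\phi')\le\exp(-cR^{2/Q}).$$
*For $R=K^{1/14}$ and fixed $n_{rep}\ge1$, these phases give, on the estimation record and uniformly over $\mathcal C$,*
$$\max_t|\hat y(t)-y(t)|\le\exp\big(-c\,n_{rep}K^{1/(7Q)}\big).$$

**Proof.** Take $L=\lfloor c_1R^{2/Q}\rfloor$, with $c_1\le1$ so small that $m=\dim\mathcal V_L$ satisfies $8\sqrt m\le R$. Apply Lemma 3 to a basis of $\mathcal V_L$, with $Q\varepsilon<1/14$. With $J=J(\phi)$, consider
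$$\Theta(a)=a-F(\phi+J^Ta),\qquad|a|\le4\sqrt m.$$
For $v=J^Ta$ we have $|v|\le8\sqrt m$. By Taylor's formula and Lemma 3(a), every input sample changes by at most
$$CmK^\varepsilon\lambda+CmK^{-1/2}=o(1).$$
So Lemma 3(c) applies with $M_*=2K^\varepsilon$, and
$$\|J(\phi+v)-J\|\le Cm\lambda K^{Q\varepsilon}=o(1).$$
Thus $\|\Theta'(a)\|=\|I-J(\phi+v)J^T\|\le1/2$. Since $|\Theta(0)|\le2\sqrt m$, the map $\Theta$ is a contraction of the ball into itself. Its fixed point gives phases $\phi'$ with $F(\phi')=0$ and $M(\phi')\le2K^\varepsilon$.

Now apply Lemma 1. As $R^{2/Q}\ge\log K$, the factor $M^{Q+1}$ is absorbed when $\varepsilon$ is small enough. This proves the first claim.

For the second, put $r=n_{rep}$ and
$$G_r=B\sum_{j=0}^{r-1}\frac{(\hat A-A)^j}{\hat A^{j+1}},\qquad\text{so that}\qquad G-G_r=G\Big(\frac{\hat A-A}{\hat A}\Big)^r.$$
The signal $f(G_ru)$ belongs to the regression space. By Lemma 1, it differs from $y$ by at most $C_rM^Q\eta^r$. The least-squares residual has at most this rms value, and its maximum is at most $\sqrt N$ times larger. The polynomial factors are absorbed because $L\asymp K^{1/(7Q)}$. ∎

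For example, $R=(\log K)^Q$ moves the phases by at most $(\log K)^Q/\sqrt K$ radians in rms value. The pole error then already decays faster than every power of $K$.

## 4 Limits of phase design

The lower bounds rest on a converse of Lemma 1: accurate poles force nearly Gaussian moments, up to one scale factor per order.

**Lemma 4.** *Under Assumption 2, for any grid, any phases and $3\le p\le Q+1$, there is a number $\mu_p\in[c,K^C]$ such that, for all $L\ge1$ and $\tau\in\{0,\dots,L\}^p$,*
$$\big|\overline{u_1\cdots u_p}-\mu_pW_\tau\big|\le K^Ce^{CL}\Delta(\phi)^\theta.\tag{7}$$

The proof is in Appendix B.

### 4.1 Corrections of a given size

**Theorem 2.** *Let Assumption 2 hold, let the grid be nonresonant, and let $(\log K)^{Q/2}\le R\le K^{1/(2Q+12)}$. With probability tending to one,*
$$\exp(-CR^{2/Q})\le\inf_{|\phi'-\phi|\le R}\Delta(\phi')\le\exp(-cR^{2/Q}).$$

**Proof.** The upper bound is Theorem 1. For the lower bound, take $L=\lceil C_1R^{2/Q}\rceil\le K^{1/(7Q)}$. Consider the functions $\sum b_\tau D_\tau\in\mathcal V_L$ for which $\sum b_\tau W_\tau=0$ separately in each order $p$. They form a subspace of codimension at most $Q$. Apply Lemma 3 to an orthonormal basis $F$ of this subspace, with $Q\varepsilon<1/(2Q+12)$.

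For $C_1$ large, $|F(\phi)|\ge4R$. Put $b=F(\phi)/|F(\phi)|$. On the ball of radius $R$ we have $M\le CK^\varepsilon R$, and $\lambda\le CR^4K^{-1/2}$. Taylor's formula gives, throughout this ball,
$$b\cdot F(\phi')\ge4R-2R-CK^{Q\varepsilon-1/2}R^{Q+6}\ge1.\tag{8}$$

Next, insert (7) at $\phi'$ into the definition of the Wick product. Moments of order at most two are exactly Gaussian. Every complete pairing receives the same total weight, so
$$D_\tau(\phi')=\nu_pW_\tau+O\big(K^Ce^{CL}\Delta(\phi')^\theta\big),$$
with $\nu_p$ independent of $\tau$. The terms $\nu_pW_\tau$ cancel in $b\cdot F$. Lemma 2(b) and (8) now give $1\le K^Ce^{CL}\Delta(\phi')^\theta$. Since $\log K\le R^{2/Q}$, the claim follows. ∎

### 4.2 Arbitrary phases

**Theorem 3.** *Under Assumption 2, with $Q\ge3$ and $d=\lceil Q/2\rceil$, all phases satisfy $\Delta(\phi)\ge\exp(-CK^{1/d})$.*

**Proof.** We use the dimension count familiar from spherical designs (Delsarte et al., 1977). Choose $L\le CK^{1/d}$ with $\binom{L+d}{d}>N$. Some real homogeneous polynomial $g$ of degree $d$, with $|g|_1=1$, then vanishes on all $N$ windows $(u(t),\dots,u(t-L))$.

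Let $\Sigma$ be the covariance matrix of these windows, and let $Y\sim\mathcal N(0,\Sigma)$. Applying (7) to $g^2$, with $p=2d$, gives
$$Eg(Y)^2\le K^Ce^{CL}\Delta(\phi)^\theta.$$
By (10) in Appendix A, $\Sigma\succeq\lambda_0I$ with $\lambda_0=K^{-1}e^{-CL}$. Write $Y=\sqrt{\lambda_0}Z+Y'$, with $Z$ a standard normal vector independent of $Y'$. Condition on $Y'$ and keep only the Hermite component of degree $d$ in $Z$. This gives
$$Eg(Y)^2\ge\lambda_0^d\sum_\alpha g_\alpha^2\ge\lambda_0^d\Big/\binom{L+d}{d}.$$
Hence $\Delta(\phi)\ge K^{-C}e^{-CL}$. ∎

### 4.3 Resonant grids

**Theorem 4.** *Under Assumption 2, on a resonant grid, all phases satisfy $\Delta(\phi)\ge K^{-C}$.*

**Proof.** Let $N$ divide $pK$. Consider the complex filter with frequency response
$$g(\omega)=\cos^{2L}\big(\pi(\omega-K/N)\big).$$
Its lags lie in $[-L,L]$ and $|g|_1=1$. For $w=gu$, Lemma 4 and shift invariance give
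$$\big|\overline{w^p}\big|\le K^C\big|\overline{w^2}\big|^{p/2}+K^Ce^{CL}\Delta(\phi)^\theta.\tag{9}$$
Since $g\le e^{-cL}$ on the negative lines, $|\overline{w^2}|\le Ce^{-cL}$.

The mean $\overline{w^p}$ is a sum over tuples of lines with $\sum k_i\equiv0\pmod N$. The tuple $(K,\dots,K)$ contributes $U_K^p$. For any other tuple, $\sum(K-k_i)$ is a positive multiple of $N$. Some $(K-k_i)/N$ then lies in $[1/p,2\beta]$, so $g(k_i/N)\le e^{-cL}$. Therefore
$$\big|\overline{w^p}\big|\ge cK^{-p/2}-K^Ce^{-cL}.$$
Take $L$ to be a sufficiently large multiple of $\log K$ and compare with (9). ∎

Theorem 4 shows that a single aliased term, whose modulus does not depend on the phases, limits the accuracy.

## 5 Noise analysis

Add zero-mean noise $e$ to the output. Assume that it is independent of the phases and that its covariance matrix is at most $\sigma^2I$. Each correlation $\overline{e(t)u(t-\tau)}$ then has variance at most $C\sigma^2/N$.

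By (2), the noise adds a term $O_p(\sigma N^{-1/2})\|H\|$ to (3), uniformly in $H$. For the phases of Theorem 1, the proof of Lemma 1 gives
$$\max_j|\hat s_j-s_j|\le\exp(-cR^{2/Q})+O_p(\sigma N^{-1/2}).$$
The term of order $N^{-1/2}$ is thus due to the noise alone.

## 6 Illustration

**Example 1.** The first example of Tiels and Schoukens (2016) has a flat spectrum, $\beta=1/6$ and $n=Q=3$. Its filter is minimal with simple stable poles, and its Bussgang gain is at least one. Since $4K<N$, the grid is nonresonant. Theorem 1 with $n_{rep}=1$ therefore gives an output error that is asymptotically smaller than $K^{-r/2}$ for every fixed $r$. The lower bounds do not cover this example, because $n=Q$.

**Example 2.** Keep $\beta=1/6$, take $Q=5$, and let Assumption 2 hold. If $K=N/6$, the grid is resonant and the pole error is at least $K^{-C}$ for all phases. After the highest line is deleted, $6K<N$, and suitable phases give an error of at most $\exp(-cK^{1/35})$.

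These conclusions are asymptotic. They do not predict the gain at a given practical record length.

## 7 Conclusion

The rate $K^{-1/2}$ of the noise-free BLA poles can be improved to a stretched exponential on nonresonant grids, without changing the amplitude spectrum. Under Assumption 2, the trade-off $\exp(-\Theta(R^{2/Q}))$ is sharp in the range of Theorem 2. If also $Q\ge3$, the unrestricted optimum on a nonresonant grid satisfies
$$\exp\big(-CK^{1/\lceil Q/2\rceil}\big)\le\inf_\phi\Delta(\phi)\le\exp\big(-cK^{1/(7Q)}\big).$$
Its exponent is thus of order $1/Q$, but the exact value is not determined here. The sharp trade-off for $n\le Q$ also remains open. The lower bounds concern the BLA estimator, and do not restrict methods that fit the full nonlinear model.

## References

Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Bussgang, J. J. (1952). *Crosscorrelation functions of amplitude-distorted Gaussian signals*. Technical Report 216, MIT Research Laboratory of Electronics.

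Carini, A., Orcioni, S., Terenzi, A., & Cecchi, S. (2019). Nonlinear system identification using Wiener basis functions and multiple-variance perfect sequences. *Signal Processing*, 160.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143.

De Angelis, A., Schoukens, J., Godfrey, K. R., & Carbone, P. (2017). Best linear approximation of Wiener systems using multilevel signals: theory and experiments. arXiv:1710.07067.

Delsarte, P., Goethals, J. M., & Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata*, 6.

Holtkamp, L. Synthetic signal shaping. engrXiv preprint 7678.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schoukens, J., Dobrowiecki, T., & Pintelon, R. (1998). Parametric and nonparametric identification of linear systems in the presence of nonlinear distortions: a frequency domain approach. *IEEE Transactions on Automatic Control*, 43.

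Tiels, K., & Schoukens, J. (2016). Wiener system identification with generalized orthonormal basis functions. arXiv:1612.04558.

Weissler, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *Journal of Functional Analysis*, 37.

Wong, H. K., Schoukens, J., & Godfrey, K. R. (2013). Design of multilevel signals for identifying the best linear approximation of nonlinear systems. *IEEE Transactions on Instrumentation and Measurement*, 62.

## Appendix A. Proof of Lemma 2

A trigonometric polynomial $T$ of degree $O(L)$ satisfies, on an arc $I$ of fixed length,
$$\sup_I|T'|\le CL^2\sup_I|T|,\qquad|T|_1\le e^{CL}\sup_I|T|.\tag{10}$$
The first bound is Videnskii's inequality (Borwein & Erdélyi, 1995). The second follows from Lagrange interpolation at $\ell+1\asymp L$ equally spaced nodes, since the denominators are at least $(c/\ell)^\ell j!(\ell-j)!\ge e^{-C\ell}$. For $L=o(K)$ the nodes can be taken among the excited lines, so the second bound also holds with $I$ replaced by the set of these lines.

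**Frequency representation.** Write $F=\sum b_\tau D_\tau$ with symmetric coefficients and lags in $\{0,\dots,L\}$. On the torus $\{\omega\in(\mathbb R/\mathbb Z)^p:\sum\omega_i=0\}$, define
$$h_p(\omega)=\sum_{\tau\in\{0,\dots,L\}^p}b_\tau e^{-2\pi i\omega\cdot\tau}.$$
Then
$$F=\sqrt K\sum_p\ \sum_{k_1+\dots+k_p\equiv0}\gamma(k)\,h_p(k/N)\,U_{k_1}\cdots U_{k_p}.\tag{11}$$
The factors $\gamma(k)$ come from the Wick generating function
$$\prod_{l>0}\exp\big(\xi_lU_l+\xi_{-l}U_{-l}-\xi_l\xi_{-l}|U_l|^2\big).$$
They are bounded, and they equal one if the $|k_i|$ are distinct. They vanish if, for some $l$, both $l$ and $-l$ occur exactly once.

Let $\Omega_p$ be the union of the polytopes
$$\Big\{\omega\in[-\beta,\beta]^p:\sum\omega_i=j\Big\},\qquad j\in\mathbb Z,\quad|j|<p\beta.$$
Each has dimension $p-1$. Every point $k/N$ in (11) lies in $\Omega_p$, because $|j|=p\beta$ would force $pK=|j|N$, which is resonance.

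From each point of such a polytope, there are segments of length at least $c$ inside it in $p-1$ independent integer directions, taken from a fixed finite set. Applying (10) along these segments, repeatedly, gives
$$\sup_{\Omega_p}|\partial^\alpha h_p|\le(CL^2)^{|\alpha|}h_*,\qquad h_*=\max_p\sup_{\Omega_p}|h_p|.\tag{12}$$

**Lower bound on the variance.** Choose $p$ attaining $h_*$. By (12), $|h_p|\ge h_*/2$ on a ball of radius $cL^{-2}$ in the interior of $\Omega_p$. This ball contains at least $c(K/L^2)^{p-1}$ points $k/N$ with distinct nonzero $|k_i|\le K$. Indeed, for $p\ge3$ the excluded points lie on finitely many proper hyperplanes.

Consider the coefficient in (11) of the phase monomial belonging to such a $k$. Order $p$ contributes a term of modulus at least $ch_*K^{(1-p)/2}$. The only other contributions come from orders $p+2j$, by adding $j$ pairs $(l,-l)$. For $\gamma\ne0$, each added $|l|$ must be repeated or equal to some $|k_i|$. This leaves $O(K^{\lfloor j/2\rfloor})$ choices, each of relative size $O(K^{-j})$. Their total relative size is $O(1/K)$. Parseval's identity gives
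$$\mathcal E(F)\ge\operatorname{Var}F\ge cL^{-2Q}h_*^2.\tag{13}$$
The same count for the constant monomial gives $|ED_\tau|\le CK^{-1/2}$ for all lags.

If $h_*=0$, all $h_p$ vanish identically. So (13) proves positive definiteness and linear independence, and $\dim\mathcal V_L=\sum_{p=3}^{Q+1}\binom{L+p-1}{p-1}$.

**The two representations.** Let $\mathcal E(F)=1$, so that $h_*\le CL^Q$. Applying the second bound in (10) in each coordinate, on a fixed cube in $\Omega_p$, proves (b).

By Taylor's series, (12) holds up to a constant within distance $L^{-2}$ of $\Omega_p$. Choose a cutoff $\chi$ supported there, equal to one on $\Omega_p$, with $|\partial^\alpha\chi|\le C_\alpha L^{2|\alpha|}$. Replacing $h_p$ by $\chi h_p$ leaves (11) unchanged. By Cauchy–Schwarz and Parseval's identity, the absolute Fourier coefficients of $\chi h_p$ sum to at most
$$Ch_*\Big(\sum_{\nu\in\mathbb Z^{p-1}}(1+|\nu|/L^2)^{-2(p-1)}\Big)^{1/2}\le CL^{p-1}h_*\le CL^{2Q}.$$
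Taking real parts proves (a). The bound on $EF$ follows from (a) and the bound on $ED_\tau$. ∎

## Appendix B. Proof of Lemma 4

Call a quantity *small* if its modulus is at most $K^C\Delta^\theta$. We may assume that $\Delta$ is below a fixed constant, since otherwise (7) is trivial. Put $P(G)=\overline{(Gu)^p}$.

**Step 1: the normal equations.** Write
$$G=r_0+\sum_{i=1}^nr_ie_i,\qquad e_i=\frac1{z-s_i}.$$
By Assumption 2, there are a box of values of $r$, a product of disjoint intervals $I_i\subset(-\rho,\rho)$ for $s$, a polynomial $f_0$, and a constant $\gamma_0>0$ such that $\mathcal C$ contains both $(G,f_0)$ and $(G,f_0+\gamma_0x^{p-1})$.

Let $\mathcal S=\operatorname{span}(1,e_1,\dots,e_n)$, and let $\psi_i$ be the component of $e_i^2$ orthogonal to $\mathcal S$. By (2), the functions $1,e_i,e_i^2$ are uniformly linearly independent. So $\|\psi_i\|\asymp1$, and all derivatives of $\psi_i$ in $s$ of fixed order are bounded.

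The estimated poles are within $\Delta$ of the $s_i$, so they are real, simple and interior. No estimated residue vanishes, since otherwise its pole could be moved far away without changing the cost. Stationarity of the cost therefore gives $\overline{y\,\psi_i(\hat s)u}=0$. Hence $\overline{y\,\psi_i(s)u}$ is small.

Subtracting these relations for the two nonlinearities shows that $dP_G(\psi_i)$ is small. This is a polynomial of bounded degree in $r$, so it is small for $r$ in any fixed bounded set.

**Step 2: from the poles to the numerator.** Let $X_i$ be the vector field in $(r,s)$ defined by $X_is_l=\delta_{il}$ and $X_iG=r_i\psi_i$. The function $X_iP$ is small, and its second derivatives are at most $K^C$. By Taylor's formula, its first derivatives are small too, with $\theta$ halved. Thus $[X_i,X_j]P$ is small.

The commutator does not move $s$, so $[X_i,X_j]G\in\mathcal S$. Let $e^0,\dots,e^n$ be the basis of $\mathcal S$ dual to $1,e_1,\dots,e_n$. Differentiating $\langle X_jG,1\rangle=\langle X_jG,e_l\rangle=0$ gives
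$$\langle X_iX_jG,1\rangle=0,\qquad\langle X_iX_jG,e_l\rangle=-\delta_{il}r_j\langle\psi_i,\psi_j\rangle.$$
Therefore
$$[X_i,X_j]G=\langle\psi_i,\psi_j\rangle\,(r_ie^j-r_je^i).\tag{14}$$

The factor $\langle\psi_i,\psi_j\rangle$ is bounded away from zero. To see this, put $H=\psi_i\,(z-s_i)/(z-s_j)$, which is bounded and lies in $\mathcal S+\mathbb R\psi_j$. The multiplier $(z-s_i)/(z-s_j)$ has real part at least $c$ on the unit circle. Hence
$$c\le\langle\psi_i,H\rangle=\langle\psi_i,\psi_j\rangle\langle\psi_j,H\rangle/\|\psi_j\|^2.$$

Now let $G\perp1$ and $\|G\|=1$, so that $\sum_{i\ge1}r_i^2\asymp1$. A unit tangent vector to this sphere in $\mathcal S$ has the form $\sum_{j\ge1}b_je^j$, with bounded $b_j$ and $\sum b_jr_j=0$. It equals
$$\sum_{i,j\ge1}r_ib_j(r_ie^j-r_je^i)\Big/\sum_{i\ge1}r_i^2.$$
By (14), the variation of $P$ on the sphere is small. The flows of the $X_i$ preserve $\|G\|$ and $\langle G,1\rangle$, and they connect the spheres for different $s$. Up to a small error, $P$ therefore takes one value on all these spheres.

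For odd $p$, this value can be taken to be zero, because $P(-G)=-P(G)$, and we put $\mu_p=1$. For even $p$, it can be taken in $[1,K^C]$ by Jensen's inequality, and we call it $\mu_p(p-1)!!$.

Let $\Phi$ be the symmetric multilinear form with
$$\Phi(z^{-\tau_1},\dots,z^{-\tau_p})=\overline{u_1\cdots u_p}-\mu_pW_\tau,$$
and write $\Phi[H]=\Phi(H,\dots,H)$. We have shown that $\Phi[G]$ is small for bounded $G\in\mathcal S$ with $G\perp1$.

**Step 3: from rational filters to delays.** Put $\tilde H=H-\langle H,1\rangle/\|1\|^2$. Since $p\le n$, polarization shows that $\Phi(\tilde e_1,\dots,\tilde e_p)$ is small on $I_1\times\dots\times I_p$. As $e_i=\sum_{\tau\ge1}s_i^{\tau-1}z^{-\tau}$, this function is a power series in $s$ with coefficients at most $K^C$.

We use the two-constants theorem (Ransford, 1995) in the following form. A function that is holomorphic and bounded by one in $|s|<(1+\rho)/2$, and bounded by $\epsilon$ on $I_i$, is bounded by $\epsilon^\theta$ in $|s|\le\rho$.

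Apply this in each variable in turn, and then use Cauchy's estimate. For real polynomials $H$ in $z^{-1}$ of degree at most $L$, with $H\perp1$, we obtain
$$|\Phi[H]|\le K^Ce^{CL}\Delta^\theta|H|_1^p.\tag{15}$$

**Step 4: removing the orthogonality condition.** The form $\Phi$ is invariant under a common delay. So (15) also holds if $H\perp z^j$ for some $0\le j\le p$.

The Gram matrix of $1,z,\dots,z^p$ is uniformly positive definite. Since $\beta<1/2$, Runge's theorem approximates these functions on the excited arc, to any fixed accuracy, by fixed real polynomials in $z^{-1}$. Hence there are real polynomials $V_1,V_2$ in $z^{-1}$, of bounded degree and with bounded coefficients, such that
$$\langle V_1,z^j\rangle=1,\qquad\langle V_2,z^j\rangle=-j,\qquad0\le j\le p.$$

Let $H$ have degree at most $L$ and $|H|_1\le c$, so that $|\langle H,z^j\rangle|\le1/4$. The function $t\mapsto\Phi[H+V_2+tV_1]$ is a polynomial of degree at most $p$. It is $O(K^Ce^{CL}\Delta^\theta)$ at the $p+1$ separated points $t=j-\langle H,z^j\rangle$. By interpolation, the same bound holds for $\Phi[H+V_2]$.

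Finally, take the mixed $p$-th difference in $H$, with increments $(c/p)z^{-\tau_i}$. It equals $p!\,(c/p)^p\,\Phi(z^{-\tau_1},\dots,z^{-\tau_p})$, which proves (7). ∎
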